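# Short proofs for scenario decomposition of risk-averse multistage problems

Claude

*Autonomous unpublished manuscript*

**Abstract** We give short proofs of the three theorems behind the scenario decomposition method of Collado, Papp and Ruszczyński. For nested coherent risk measures on a finite scenario tree, one separation argument yields the dual representation of the risk and reduces strong duality, for linear problems of finite value, to linear programming. Convergence in value of the partial bundle method follows from comparisons of function values and the divergence of the harmonic series. As in the original theorem, the objective is finite and convex, and the feasible set is closed, convex, and bounded in the unregularized variables whenever the regularized ones are bounded. The convergence proof works for every norm and does not require a minimizer.

**Keywords** dynamic measures of risk · duality · decomposition · bundle methods

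## 1 Introduction

Nested coherent measures of risk are a standard model of risk aversion in multistage optimization (see [2, 17] and the references therein). They are not sums over scenarios, which obstructs decomposition. Collado, Papp and Ruszczyński [3] removed this obstacle for linear problems on finite trees. Their convergence result consists of three theorems: a dual representation of the risk, strong duality for the nonanticipativity constraints, and convergence of a bundle method that regularizes only some of the variables. Our objective is to prove all three by simpler means. We keep their numbering and use none of their lemmas.

In [3], the first theorem is obtained by induction on compositions of multikernels, and the second from a minimax interchange and convex duality; see also [13] for the minimax approach. We describe the composed set by linear inequalities and then separate two convex sets once. The inequalities are a finite form of the supermartingale characterization of time consistency [5, 8], and separation from an acceptance set is the classical device of [2].

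The longest proof in [3] is that of convergence. It follows the pattern known for the fully regularized bundle method (see [4, 6, 7, 12, 16]). The proofs of that type known to us derive a quasi-Fejér inequality for the centers from the optimality conditions of the master problem, and control null steps through bounds on subgradients. We need none of these ingredients, nor strong convexity. If the method stayed above the optimal value, its $N$th descent step would gain at least a constant times $1/N$, and this cannot go on forever. Unlike [6, 7], we obtain no rates and do not treat cut aggregation.

Several ingredients have earlier sources. Comparison along a segment appears in [16, Lemma 7.12] and [6], and the compactness argument for null steps is Kelley's [11]. Playing linear growth of a squared norm against the harmonic series is familiar from conjugate gradient methods [1] and, as we recall, from descent methods without bounded level sets [19]. Convergence without minimizers [4], general stabilizing terms [9], and convergence of other methods without Fejér monotonicity [14] have all been studied. What we offer is the short argument.

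Section 2 formulates the problem. Sections 3 and 4 prove the two duality theorems. Section 5, which can be read on its own, proves convergence of the partial bundle method. Section 6 applies it to the dual problem when the scenario feasible sets are bounded.

## 2 A Risk-Averse Problem on a Scenario Tree

Let $\Omega$ be a finite set of scenarios with probabilities $p^s>0$, and let $\{\emptyset,\Omega\}=\mathscr F_1\subset\dots\subset\mathscr F_T=2^\Omega$, with $T\ge2$. Denote by $\mathscr Z_t$ the space of $\mathscr F_t$-measurable real functions. We are given mappings $\rho_t:\mathscr Z_{t+1}\to\mathscr Z_t$, $t=1,\dots,T-1$, with the following properties, inequalities being pointwise:

- **(A1)** $\rho_t$ is convex;
- **(A2)** $W\le W'$ implies $\rho_t(W)\le\rho_t(W')$;
- **(A3)** $\rho_t(V+W)=V+\rho_t(W)$ for $V\in\mathscr Z_t$;
- **(A4)** $\rho_t(\tau W)=\tau\rho_t(W)$ for $\tau\ge0$.

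The composition $R=\rho_1\circ\dots\circ\rho_{T-1}:\mathbb R^\Omega\to\mathbb R$ is convex and monotone. By (A3), the dynamic risk of an adapted sequence is
$$
\rho(Z_1,\dots,Z_T):=Z_1+\rho_1\big(Z_2+\dots+\rho_{T-1}(Z_T)\big)=R(Z_1+\dots+Z_T).
$$
Each $\rho_t$ leaves the elements of $\mathscr Z_t$ unchanged. Hence
$$
R\big(a+W-\rho_t(W)\big)=a\qquad\text{for all } a\in\mathbb R,\ W\in\mathscr Z_{t+1}.\tag{1}
$$
Indeed, the mappings after stage $t$ fix the argument, $\rho_t$ sends it to $a$, and the earlier mappings fix $a$.

The atoms of $\mathscr F_t$ form the set $\Omega_t$ of *nodes* at stage $t$. The *children* $C(\nu)$ of $\nu\in\Omega_t$ are the atoms of $\mathscr F_{t+1}$ contained in $\nu$. If $W=W'$ on $\nu$, then $W\le W'+M\mathbb 1_{\Omega\setminus\nu}$ for large $M$, and symmetrically. By (A2) and (A3), the value of $\rho_t(W)$ at $\nu$ is therefore a function $\rho_t^\nu$ of the vector $W^{C(\nu)}$ of values of $W$ at the children. Set
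$$
\mathscr A_t(\nu)=\partial\rho_t^\nu(0)=\big\{\mu\in\mathbb R^{C(\nu)}:\langle\mu,w\rangle\le\rho_t^\nu(w)\text{ for all }w\big\}.
$$
This set is nonempty because $\rho_t^\nu$ is finite and convex. Testing with $w\le0$ and with $w=\pm\mathbb 1$ shows that its elements are probability vectors.

A *policy* $x$ assigns decisions $x^s=(x^s_1,\dots,x^s_T)$ to each scenario $s$. It is *feasible* if it belongs to $\mathscr X=\prod_s\mathscr X^s$, where the $\mathscr X^s$ are closed convex polyhedra. It is *implementable* if $\Pi x=x$, where $(\Pi x)_t=\mathbb E[x_t\mid\mathscr F_t]$. The operator $\Pi$ is an orthogonal projection for the scalar product $\langle x,x'\rangle_p=\sum_sp^s\langle x^s,x'^s\rangle$. Given cost vectors $c^s$, let $Z(x)\in\mathbb R^\Omega$ have components $\langle c^s,x^s\rangle$. The problem is
$$
\min\big\{R(Z(x)):x\in\mathscr X,\ \Pi x=x\big\}.\tag{2}
$$

## 3 Compositions of Transition Multikernels

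For a probability vector $q$ on $\Omega$, write $q(\nu)=\sum_{s\in\nu}q^s$. The composition $Q_T=\mathscr A_{T-1}\circ\dots\circ\mathscr A_1$ consists of the measures obtained by choosing $\mu_\nu\in\mathscr A_t(\nu)$ at every nonterminal node and multiplying along paths. In other words, $q\in Q_T$ if and only if, for some such choice,
$$
q(\eta)=q(\nu)\mu_\nu(\eta)\qquad\text{for all nonterminal }\nu\text{ and all }\eta\in C(\nu).\tag{3}
$$
We first replace these products by linear inequalities.

**Lemma 1** *A probability vector $q$ belongs to $Q_T$ if and only if*
$$
\langle q,W-\rho_t(W)\rangle\le0\qquad\text{for all }t<T\text{ and }W\in\mathscr Z_{t+1}.\tag{4}
$$

*Proof* The left side equals
$$
\sum_{\nu\in\Omega_t}\Big[\sum_{\eta\in C(\nu)}q(\eta)W(\eta)-q(\nu)\rho_t^\nu\big(W^{C(\nu)}\big)\Big].
$$
The brackets depend on disjoint blocks of $W$ and vanish at zero. Thus (4) holds exactly when every bracket is nonpositive for all $W$. If $q(\nu)>0$, this says that $(q(\eta)/q(\nu))_{\eta\in C(\nu)}\in\mathscr A_t(\nu)$. If $q(\nu)=0$, the bracket vanishes and (3) holds with any $\mu_\nu\in\mathscr A_t(\nu)$. □

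Apply (4) successively to $W=Z$, to $W=\rho_{T-1}(Z)$, and so on. This gives
$$
\langle q,Z\rangle\le R(Z)\qquad\text{for all }q\in Q_T,\ Z\in\mathbb R^\Omega.\tag{5}
$$
The next lemma supplies the reverse inequality for both duality theorems.

**Lemma 2** *Let $K\subset\mathbb R^\Omega$ be convex, and suppose that $v=\inf_{Z\in K}R(Z)$ is finite. Then $\inf_{Z\in K}\langle q,Z\rangle=v$ for some $q\in Q_T$.*

*Proof* The nonempty convex sets $U=\{Y:R(Y)<v\}$ and $K$ are disjoint. Hence there are $q\ne0$ and $\alpha\in\mathbb R$ with
$$
\langle q,Y\rangle\le\alpha\le\langle q,Z\rangle\qquad\text{for all }Y\in U,\ Z\in K.
$$
Decreasing a coordinate of $Y$ keeps it in $U$, so $q\ge0$, and we may scale $q$ to be a probability vector. By (1), we can take $Y=a+W-\rho_t(W)$ with any $a<v$. Therefore
$$
v+\langle q,W-\rho_t(W)\rangle\le\alpha.
$$
Replacing $W$ by $\tau W$ and letting $\tau\to\infty$ gives (4), so $q\in Q_T$. Taking $W=0$ gives $v\le\alpha\le\inf_K\langle q,\cdot\rangle$. The opposite inequality follows from (5). □

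**Theorem 1** *Under* (A1)–(A4), *$Q_T$ is a convex compact set of probability measures, and $R(Z)=\max_{q\in Q_T}\langle q,Z\rangle$ for all $Z\in\mathbb R^\Omega$. In particular, for every adapted sequence,*
$$
\rho(Z_1,\dots,Z_T)=\max_{q\in Q_T}\langle q,Z_1+\dots+Z_T\rangle.
$$

*Proof* By Lemma 1, $Q_T$ is an intersection of the simplex with closed half-spaces. The formula follows from (5) and Lemma 2 with $K=\{Z\}$. □

## 4 Duality and Decomposition

By Theorem 1, problem (2) is the min–max problem (28)–(30) of [3]. Let $\Delta=\{\delta:(p^s\delta^s)_{s\in\Omega}\in Q_T\}$. The dual problem is
$$
\max_{\delta\in\Delta,\ \Pi\lambda=0}D(\delta,\lambda),\qquad
D(\delta,\lambda)=\sum_{s\in\Omega}p^s\inf_{x^s\in\mathscr X^s}\langle\delta^sc^s+\lambda^s,x^s\rangle.\tag{6}
$$
With $q^s=p^s\delta^s$, we have $D(\delta,\lambda)=\inf_{x\in\mathscr X}\big[\langle q,Z(x)\rangle+\langle\lambda,x\rangle_p\big]$.

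We use linear programming duality [18, Sec. 7.4] in the following form. Let $\mathscr X$ be a polyhedron and $M$ a linear map. If a linear function $l$ has a finite infimum on $\{x\in\mathscr X:Mx=0\}$, then for some $\pi$ the function $l(x)+\langle\pi,Mx\rangle$ has the same infimum on $\mathscr X$.

**Theorem 2** *Suppose that problem* (2) *has a finite optimal value $v$, as it does when it has an optimal solution. Then problem* (6) *has an optimal solution, and its optimal value is $v$.*

*Proof* If $\Pi x=x$ and $\Pi\lambda=0$, then $\langle\lambda,x\rangle_p=0$. So (5) gives $D\le v$ on the feasible set of (6).

Apply Lemma 2 to $K=\{Z(x):x\in\mathscr X,\ \Pi x=x\}$. We obtain $q\in Q_T$ for which the linear program of minimizing $\langle q,Z(x)\rangle$ over feasible implementable policies has value $v$. By linear programming duality, for some $\pi$,
$$
v=\inf_{x\in\mathscr X}\big[\langle q,Z(x)\rangle+\langle\pi,x-\Pi x\rangle_p\big].
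$$
Put $\delta^s=q^s/p^s$ and $\lambda=\pi-\Pi\pi$. Then $\delta\in\Delta$, $\Pi\lambda=0$, and the right side is $D(\delta,\lambda)$. □

## 5 The Partial Bundle Method

### 5.1 The Method

Let $f:\mathbb R^n\times\mathbb R^m\to\mathbb R$ be convex, and hence continuous. Let $A\subset\mathbb R^n\times\mathbb R^m$ be nonempty, closed, convex, and *$x$-bounded*: the set $A\cap(\mathbb R^n\times Y)$ is bounded for every bounded $Y$. We seek
$$
f^*=\inf_{u\in A}f(u)\in[-\infty,\infty).
$$
Fix any norm on $\mathbb R^m$, and write $|u|=\|y\|$ for $u=(x,y)$. A *cut* at $u$ is an affine minorant of $f$ that equals $f$ at $u$. The method has parameters $r>0$ and $\gamma\in(0,1)$. It maintains a *center* $\bar u^k$ and a finite convex *model* $f^k\le f$.

**Step 0.** Choose $\bar u^1=u^1\in A$ and a model $f^1$. Set $k=1$.

**Step 1.** Find a solution $u^{k+1}$ of the master problem
$$
\min_{u\in A}\ f^k(u)+\frac r2|u-\bar u^k|^2.\tag{7}
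$$
Let $d_k=f(\bar u^k)-f^k(u^{k+1})$ be the predicted decrease. If $d_k=0$, stop.

**Step 2.** If $f(u^{k+1})\le f(\bar u^k)-\gamma d_k$, set $\bar u^{k+1}=u^{k+1}$ (*descent step*). Otherwise set $\bar u^{k+1}=\bar u^k$ (*null step*).

**Step 3.** Choose the model $f^{k+1}$, subject to one rule: after a null step, a fixed cut $\ell^{k+1}$ at $u^{k+1}$ must lie below all models until the next descent step. Increase $k$ by one and return to Step 1.

The algorithm of [3, App. A.1] is a special case. It uses the Euclidean norm and maxima of cuts. It adds the new cut whenever $f(u^{k+1})>f^k(u^{k+1})$, as happens at every null step, and it deletes cuts only upon descent steps.

The assumption on $A$ enters through one observation. For affine $\ell$ and any $\bar u$ and $b$,
$$
\Big\{u\in A:\ \ell(u)+\frac r2|u-\bar u|^2\le b\Big\}\quad\text{is compact.}\tag{8}
$$
This closed convex set contains no ray. The quadratic term excludes rays on which $y$ varies, and $x$-boundedness excludes the others. A closed convex set without rays is bounded [15, Thm. 8.4]. Since $f^k$ is continuous and has an affine minorant, (8) also shows that (7) has a solution.

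### 5.2 Convergence

We begin by comparing $u^{k+1}$ with the points of a segment.

**Lemma 3** *For all $u\in A$ and $\tau\in[0,1]$,*
$$
d_k\ \ge\ \frac r2|u^{k+1}-\bar u^k|^2+\tau\big[f(\bar u^k)-f(u)\big]-\frac r2\tau^2|u-\bar u^k|^2.\tag{9}
$$

*Proof* The point $\bar u^k+\tau(u-\bar u^k)$ is feasible in (7). Since $f^k\le f$ and $f$ is convex,
$$
f^k(u^{k+1})+\frac r2|u^{k+1}-\bar u^k|^2\le(1-\tau)f(\bar u^k)+\tau f(u)+\frac r2\tau^2|u-\bar u^k|^2.\qquad\square
$$

The case $\tau=0$ reads
$$
d_k\ge\frac r2|u^{k+1}-\bar u^k|^2.\tag{10}
$$
In particular, the values $f(\bar u^k)$ are nonincreasing. Next we consider an infinite run of null steps.

**Lemma 4** *Suppose that all steps from some iteration on are null, with center $\bar u$. Then $d_k\to0$ and $f(u^{k+1})\to f(\bar u)$ along a subsequence.*

*Proof* The first cut $\ell$ of the run lies below all later models. By (10), the later trial points lie in the set (8) with $b=f(\bar u)$, so they have a convergent subsequence. Let $u'=u^{j+1}$ and $u''=u^{k+1}$, $j<k$, be consecutive terms of it. The cut $\ell^{j+1}$ is affine and lies below both $f^k$ and $f$, whence
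$$
f^k(u'')\ge\ell^{j+1}(u'')=2f(u')-\ell^{j+1}(2u'-u'')\ge2f(u')-f(2u'-u'').
$$
Together with the failure of the descent test, this gives
$$
0\le(1-\gamma)d_k<f(u'')-f^k(u'')\le f(u'')-2f(u')+f(2u'-u'').
$$
The right side tends to zero by continuity. So $d_k\to0$ and $f(u'')-f^k(u'')\to0$. As $f^k(u'')=f(\bar u)-d_k$, we get $f(u'')\to f(\bar u)$. □

We can now prove convergence.

**Theorem 3** *Let $f$ be finite and convex, and let $A$ be nonempty, closed, convex and $x$-bounded. Either the method stops at an optimal center, or*
$$
\lim_{k\to\infty}f(\bar u^k)=\liminf_{k\to\infty}f(u^k)=f^*.
$$

*Proof* If $d_k=0$, then (9) with small $\tau>0$ shows that $\bar u^k$ is optimal. Assume that the method does not stop, and let $\mathscr K$ be the set of descent iterations.

Suppose that $f(\bar u^k)\ge f(u)+\varepsilon$ for some $u\in A$, some $\varepsilon>0$, and all $k$. Adding the descent tests gives $\gamma\sum_{k\in\mathscr K}d_k\le f(\bar u^1)-f(u)$, and thus
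$$
S:=|u-\bar u^1|^2+\frac2r\sum_{k\in\mathscr K}d_k<\infty.
$$
Let $N_k$ be one plus the number of descent steps before iteration $k$. The path from $u$ to $\bar u^1$ and then through the centers to $\bar u^k$ has $N_k$ segments. By (10), their squared lengths add up to at most $S$. The triangle and Cauchy–Schwarz inequalities yield
$$
|u-\bar u^k|^2\le N_kS.
$$
Fix $\theta\in(0,1]$ with $r\theta S\le\varepsilon$, and take $\tau=\theta/N_k$ in (9):
$$
d_k\ \ge\ \frac{\theta\varepsilon}{N_k}-\frac{r\theta^2S}{2N_k}\ \ge\ \frac{\theta\varepsilon}{2N_k}\qquad\text{for all }k.\tag{11}
$$
As $k$ runs through $\mathscr K$, the number $N_k$ takes the values $1,2,3,\dots$ in turn. The harmonic series diverges, so $\mathscr K$ is finite. But then (11) keeps $d_k$ away from zero, contrary to Lemma 4. Hence $f(\bar u^k)\to f^*$.

Finally, $f(u^k)\ge f^*$ for all $k$, and a subsequence of these values tends to $\lim f(\bar u^k)$. It is given by the descent steps if $\mathscr K$ is infinite, and by Lemma 4 otherwise. □

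**Remark 1** The manuscript version of [3] treats null steps by means of the inequality $f^k(u^{k+1})\le f^*$, asserted there to hold by construction. This is so for unregularized cutting planes, but not for (7). Take $f(x,y)=\max(y,-y)$, $A=\{0\}\times\mathbb R$, $r=1$, and the cut at the initial point $y=2$. The first trial point is $y=1$, with model value $1>f^*$. The proof above does not use that inequality.

**Remark 2** Lemma 3 of [3] also asserts that the $y$-components of the centers converge, when the norm is Euclidean and a minimizer exists. Theorem 3 does not need this, and the classical argument [4] recovers it in a few lines. The objective $h$ of (7) is strongly convex in $y$, so $h(u)\ge h(u^{k+1})+\frac r2|u-u^{k+1}|^2$ on $A$. For a minimizer $u^*$ of $f$ on $A$, this gives
$$
|u^*-\bar u^{k+1}|^2\le|u^*-\bar u^k|^2+2d_k/r,\qquad k\in\mathscr K.
$$
Since $\sum_{\mathscr K}d_k<\infty$, the sequence $|u^*-\bar u^k|$ converges for every minimizer $u^*$. By $x$-boundedness the centers have a cluster point, which is a minimizer by Theorem 3. With this point as $u^*$, the limit is zero.

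## 6 Master Problem

We return to (6). Theorem 3, like its counterpart in [3], requires a finite objective. We ensure this by assuming that the polyhedra $\mathscr X^s$ are bounded. Let $x^{sj}$ solve the subproblem of scenario $s$ in (6) at the $j$th trial point, and let $J_s$ be the nonempty set of indices currently kept for that scenario. The master problem is
$$
\max_{\delta\in\Delta,\ \Pi\lambda=0}\ \sum_{s\in\Omega}p^s\Big(\min_{j\in J_s}\langle\delta^sc^s+\lambda^s,x^{sj}\rangle-\frac r2\|\lambda^s-\bar\lambda^s\|^2\Big),\tag{12}
$$
where $\bar\lambda$ is the multiplier at the current center.

**Corollary 1** *Suppose that* (2) *is feasible and that every $\mathscr X^s$ is bounded. Apply the method to $-D$ with master problem* (12) *and fixed $r$, keeping the scenario cuts of each null step until the next descent step. Then the values of $D$ at the centers reach, or converge to, the optimal value of* (2).

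*Proof* Take $u=(\delta,\lambda)$, $f=-D$, $A=\Delta\times\ker\Pi$, and the norm induced by $\langle\cdot,\cdot\rangle_p$. The function $f$ is finite and convex. By Theorem 1, $\Delta$ is convex and compact, so $A$ is closed, convex and $x$-bounded. The model $-\sum_sp^s\min_{j\in J_s}\langle\delta^sc^s+\lambda^s,x^{sj}\rangle$ is a convex minorant of $f$. For every index $j$ kept in all scenarios, it lies above the cut $-\sum_sp^s\langle\delta^sc^s+\lambda^s,x^{sj}\rangle$, so the rule of Step 3 holds. Theorems 2 and 3 give the assertion. □

## References

1. M. Al-Baali, *Descent property and global convergence of the Fletcher–Reeves method with inexact line search*, IMA J. Numer. Anal. 5 (1985) 121–124.
2. P. Artzner, F. Delbaen, J.-M. Eber, and D. Heath, *Coherent measures of risk*, Math. Finance 9 (1999) 203–228.
3. R. A. Collado, D. Papp, and A. Ruszczyński, *Scenario decomposition of risk-averse multistage stochastic programming problems*, Ann. Oper. Res. 200 (2012) 147–170. Statement and equation numbers refer to the manuscript version.
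4. R. Correa and C. Lemaréchal, *Convergence of some algorithms for convex minimization*, Math. Program. 62 (1993) 261–275.
5. F. Delbaen, *The structure of m-stable sets and in particular of the set of risk neutral measures*, Séminaire de Probabilités XXXIX, Springer, 2006, pp. 215–258.
6. M. Díaz and B. Grimmer, *Optimal convergence rates for the proximal bundle method*, arXiv:2105.07874.
7. Y. Du and A. Ruszczyński, *Rate of convergence of the bundle method*, arXiv:1609.00842.
8. H. Föllmer and I. Penner, *Convex risk measures and the dynamics of their penalty functions*, Statistics & Decisions 24 (2006) 61–96.
9. A. Frangioni, *Generalized bundle methods*, SIAM J. Optim. 13 (2002) 117–156.
10. J.-B. Hiriart-Urruty and C. Lemaréchal, *Convex Analysis and Minimization Algorithms*, Springer, Berlin, 1993 (general background on convex functions and bundle methods).
11. J. E. Kelley, *The cutting-plane method for solving convex programs*, J. SIAM 8 (1960) 703–712.
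12. F.-Y. Liao and Y. Zheng, *Revisiting proximal bundle methods: improved rates under Hölder smoothness*, arXiv:2609.15806.
13. R. P. Liu and A. Shapiro, *Risk neutral reformulation approach to risk averse stochastic programming*, arXiv:1901.01302.
14. P. Richtárik and X. Qian, *Broximal gradient descent in general norms: convergence without Fejér monotonicity*, arXiv:2611.24645.
15. R. T. Rockafellar, *Convex Analysis*, Princeton University Press, 1970.
16. A. Ruszczyński, *Nonlinear Optimization*, Princeton University Press, 2006.
17. A. Ruszczyński and A. Shapiro, *Conditional risk mappings*, Math. Oper. Res. 31 (2006) 544–561.
18. A. Schrijver, *Theory of Linear and Integer Programming*, Wiley, 1986.
19. Z. Wei, L. Qi, and H. Jiang, *Some convergence properties of descent methods*, J. Optim. Theory Appl. 95 (1997) 177–188.
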